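# Gaussian efficiency for aggregates of non-Gaussian seasonal long-memory time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregate time series are usually fitted by a Gaussian or Whittle likelihood. For unaggregated non-Gaussian data this can waste most of the available information. We show that aggregation removes the loss. We observe $N$ aggregates of size $m$ from a seasonal fractional ARIMA process. The periods are known multiples of $m$, and the innovations are i.i.d. with a finite fourth moment. Suppose that the innovation density has finite Fisher information and that the set where it is positive is an interval. Then the exact local likelihood ratios are asymptotically equal to the Gaussian ones whenever $m\to\infty$, however slowly relative to $N$. This holds even when the law of the data is asymptotically singular to the Gaussian law. For a class of innovations that allows atoms and discontinuous densities, the same conclusion holds if the order of regular integration is positive and $m/\log N\to\infty$. An example shows that it can fail at a logarithmic aggregation size. Under standard conditions on the parameter space, the integrated Whittle estimator based on the aggregate spectral density is therefore asymptotically efficient, even among estimators that know the innovation law. The main tool is a dimension-free bound on the difference between the exact and Gaussian scores of a linear model, in terms of its maximal leverage.

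*Keywords:* asymptotic efficiency; Fisher information; leverage; local asymptotic normality; Stein kernel; temporal aggregation; Whittle likelihood

## 1. Introduction

Traffic volumes, rainfall and economic flows are recorded as totals over intervals much longer than the scale on which they fluctuate. Man and Tiao [19] and Tsai and Chan [23] found the limiting correlation structure of such totals under long memory. Chan and Tsai [6] extended this to seasonal autoregressive fractionally integrated moving-average (SARFIMA) processes whose periods are multiples of the aggregation size $m$. Their limit theorem concerns second moments only. Their estimation theory assumes that the data are drawn from the Gaussian limiting model.

This leaves open whether a second-order analysis is the best that can be done with aggregate data. Without aggregation it is not. For standardized innovations with Fisher information $J$, the information about the dynamic parameters is $J$ times its Gaussian value, and $J$ can be arbitrarily large; see Kreiss [15] and Hallin, Taniguchi, Serroukh and Choy [12]. The Whittle estimator remains asymptotically normal (Giraitis and Surgailis [11]), but efficiency results such as those of Dahlhaus [8] and Palma and Chan [21] need Gaussian data. The non-Gaussian theory works by recovering the innovations from the data. After aggregation there are $m$ innovations per observation, so they cannot be recovered, and the exact likelihood is a high-dimensional integral.

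One could try to show that the whole vector of $N$ aggregates is nearly Gaussian. Bubeck and Ganguly [5] proved an entropic central limit theorem of this kind for linear images of independent variables. Duval and Hoffmann [10] used a global Gaussian approximation to obtain local asymptotic normality for the increments of a compound Poisson process. They needed a growth condition on the sampling interval, which they regarded as presumably superfluous. In our problem this route cannot work when $N$ is much larger than $m$, because skewed aggregates can then be distinguished from Gaussian data with vanishing error (Theorem 5). Yet $N>m$ is common. In the application in [6], $N=9074$ and $m=1800$.

We compare scores instead of laws, and obtain three results.

First, for linear models driven by smooth i.i.d. innovations, we bound the mean square difference between the exact score and the Gaussian score (Theorem 1). The relative error depends on the design only through its maximal leverage. For aggregates with a positive order of regular integration, the leverage is $O(1/m)$ uniformly in $N$ (Theorem 2).

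Second, we prove that the exact non-Gaussian experiment is locally asymptotically normal, with the information matrix of the Gaussian limiting model (Theorem 3). Efficiency of spectral maximum likelihood follows (Theorem 4). For smooth innovations no relation between $m$ and $N$ is required. For rougher innovations we need the leverage to be $o(1/\log N)$.

Third, we show that neither the order of the score bound nor the logarithmic condition can be improved in general (Theorem 5).

The closest relatives of Theorem 1 are the central limit theorems for the location Fisher information of a scalar sum, due to Johnson and Barron [14], Artstein, Ball, Barthe and Naor [1], and Bobkov, Chistyakov and Götze [4]. The proof in [5] contains a multivariate location bound under a spectral gap assumption. The idea of lifting a displacement of the data to a well-chosen displacement of the summands goes back to Ball, Barthe and Naor [2]. Stein kernels were used to bound information quantities by Nourdin, Peccati and Swan [20] and by Courtade, Fathi and Pananjady [7]. The new feature here is that the parameter changes the linear map itself, as every time-series parameter does.

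Section 2 describes the model. Section 3 gives the finite-sample bounds and Section 4 the large-sample results. Sharpness is studied in Section 5, and we conclude in Section 6. The proofs are in the Appendix.

## 2. Aggregates of non-Gaussian SARFIMA models

Throughout, $\{\varepsilon_t,t\in\mathbb Z\}$ is an i.i.d. sequence with law $\mu$, mean zero, variance one and finite fourth moment. Its third and fourth cumulants are $\gamma_3$ and $\gamma_4$. Let $p$ be the density of the absolutely continuous part of $\mu$. We use two conditions.

**(C1)** There is an interval $\mathcal X$ with $\mu(\mathcal X)=1$ such that $p$ is bounded away from zero on every compact subset of $\mathcal X$.

**(C2)** Condition (C1) holds, $\mu$ has density $p$, the function $p$ is absolutely continuous on $\mathbb R$, and $J=\int (p')^2/p<\infty$.

Under (C2), the Stein kernel of $\mu$ is $\tau(x)=p(x)^{-1}\int_x^\infty yp(y)\,dy$.

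After standardization, the logistic, Laplace, gamma (shape above two) and Student (more than four degrees of freedom) laws satisfy (C2) and $E\tau(\varepsilon_0)^2<\infty$. The uniform, exponential and zero-inflated exponential laws satisfy (C1).

Let $B$ be the backward shift. Fix positive integers $z_1<\dots<z_c$, put $s_j=mz_j$ with $m\ge2$, and consider
$$
\phi(B)(1-B)^{r+d}\prod_{j=1}^c\Phi_j(B^{s_j})(1-B^{s_j})^{R_j+D_j}Y_t
=\sigma_m\vartheta(B)\prod_{j=1}^c\Theta_j(B^{s_j})\varepsilon_t .
$$
The non-negative integers $r,R_j$ and the polynomials $\phi,\vartheta$ are fixed. As a choice of units, we write
$$
\sigma_m=\sigma m^{-(r+d+1/2)}\phi(1)/\vartheta(1).
$$
The parameter $\theta$ consists of $\sigma$, $d$, the $D_j$, and the coefficients of the $\Phi_j$ and $\Theta_j$. Any of its coordinates may be held fixed.

The data $X=(X_1,\dots,X_N)'$ are the non-overlapping $m$-sums of $Y_t$, differenced $r$ times at lag one and $R_j$ times at lag $z_j$. Precisely, $X_n=\sum_t\hat\Lambda(mn-t)\varepsilon_t$, where $\Lambda(\lambda)=\sum_t\hat\Lambda(t)e^{-it\lambda}$ equals
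$$
\sigma m^{1/2}\left\{\frac{1-e^{-im\lambda}}{m(1-e^{-i\lambda})}\right\}^{r+1}
\{m(1-e^{-i\lambda})\}^{-d}\,g(\lambda)\Psi(m\lambda)\prod_j(1-e^{-iz_jm\lambda})^{-D_j}. \tag{1}
$$
Here
$$
g(\lambda)=\frac{\phi(1)\vartheta(e^{-i\lambda})}{\vartheta(1)\phi(e^{-i\lambda})},\qquad
\Psi(\omega)=\prod_j\frac{\Theta_j(e^{-iz_j\omega})}{\Phi_j(e^{-iz_j\omega})}.
$$

Let $\mathcal N$ consist of $0$ and the frequencies $2\pi k/z_j$, modulo $2\pi$. Put
$$
\alpha=r+d+1,\qquad \delta_\nu(\theta)=d\,1_{\{\nu=0\}}+\sum_{j:\,z_j\nu\in2\pi\mathbb Z}D_j\quad(\nu\in\mathcal N).
$$
We call $\theta$ *admissible* if $\sigma>0$, $\alpha>1/2$, $|\delta_\nu|<1/2$ for all $\nu$, and none of the polynomials vanishes in the closed unit disk.

Write $\langle u\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}u(\omega)\,d\omega$, and let $\lambda_k=(\omega+2\pi k)/m$ for $-m/2<k\le m/2$. The autocovariance of $\{X_n\}$ at lag $n$ is $\langle f_{m,\theta}e^{in\omega}\rangle$, where
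$$
\begin{aligned}
f_{m,\theta}(\omega)&=\frac1m\sum_k|\Lambda(\lambda_k)|^2\\
&=\sigma^2\Big|2\sin\frac\omega2\Big|^{-2d}\prod_j\Big|2\sin\frac{z_j\omega}2\Big|^{-2D_j}|\Psi(\omega)|^2\sum_k\rho_k^{2\alpha}|g(\lambda_k)|^2
\end{aligned} \tag{2}
$$
and $\rho_k=|\sin(\omega/2)|/|m\sin(\lambda_k/2)|$.

Define $f_{\infty,\theta}$ by the last expression in (2), with $g=1$, $\rho_k=2|\sin(\omega/2)|/|\omega+2\pi k|$ and $k$ ranging over $\mathbb Z$. Up to normalization, this is the limiting spectral density of [6]. Its Gaussian information matrix is
$$
\Gamma(\theta)=\tfrac12\big\langle(\partial_\theta\log f_{\infty,\theta})(\partial_\theta\log f_{\infty,\theta})'\big\rangle .
$$

## 3. The score of a linear model with small leverage

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. Consider a model with a real parameter $s$,
$$
X_s=x_s+A_s\varepsilon\in\mathbb R^N .
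$$
Here $x_s$ is a non-random vector, and $A_s$ is a matrix with square-summable rows and columns $a_i$, $i\in\mathbb Z$. Both are continuously differentiable in $s$, the latter in Frobenius norm, and $\Sigma=AA'$ is invertible. A dot denotes the derivative in $s$. Put
$$
\ell=\max_i a_i'\Sigma^{-1}a_i,\qquad
\mathcal V=\dot x'\Sigma^{-1}\dot x+\|\Sigma^{-1/2}\dot A\|_2^2 .
$$
The number $\ell$ is the maximal leverage, as in Huber's [13] condition for asymptotic normality of least squares.

The *score* is the function $S$, square integrable under the law of $X_s$, such that
$$
\frac{d}{ds}EF(X_s)=E\{F(X_s)S(X_s)\}
$$
for all $F\in C_b^1$, the bounded functions with bounded continuous gradient. The Fisher information is $\mathcal I=ES^2$.

Let $q_s$ be the $N(x_s,\Sigma_s)$ density and $G=\partial_s\log q_s$ the Gaussian score. Let $\mathcal I^G$ be the Fisher information of the Gaussian model. Expectations below are taken under the true law.

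**Theorem 1.** *Assume (C2). There is a non-decreasing function $\kappa$, depending only on $\mu$ and with $\kappa(0+)=0$, such that the following hold whenever $\ell\le1/4$.*

*(a) The score exists, and $E(S-G)^2\le\kappa(\ell)\,\mathcal V$.*

*(b) If $\dot x=0$ or $\dot A=0$, then $|\mathcal I-\mathcal I^G|\le\kappa(\ell)\,\mathcal V$.*

*If $E\tau(\varepsilon_0)^2<\infty$, one can take $\kappa(\ell)=C\ell$.*

**Remark 1.** A change in $A$ alters the covariance matrix and also rotates the observed subspace of the innovations. Gaussian data cannot detect the rotation, but other data can. The proof represents the rotation by an antisymmetric displacement of $\varepsilon$. It then spreads the error caused by each innovation over all the others, which gains the factor $\ell$.

**Remark 2.** Chan and Tsai [6] list the inclusion of covariates as an open problem. Let $X=Z\beta+A\varepsilon$ with $A$ known and $\ell\le1/4$. For every design $Z$, Theorem 1 gives
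$$
\mathcal I(\beta)\le\{1+\kappa(\ell)\}Z'\Sigma^{-1}Z.
$$
Thus, under (C2), generalized least squares is within the factor $1+\kappa(\ell)$ of the exact Cramér–Rao bound.

We return to the aggregates. Let $\ell_m(\theta)$ be the supremum over $N$ of their maximal leverage. Now $S$ and $G$ denote the score vectors for $\theta$, and $\mathcal I$ and $\mathcal I^G$ the information matrices.

**Theorem 2.** *Let $\mathcal K$ be a compact set of admissible parameters. There are constants $C$ and $m_0$ such that the following hold for all $\theta\in\mathcal K$.*

*(a) $\ell_m(\theta)\le Cm^{-1}\big(\sum_{k=1}^mk^{-\alpha}\big)^2$.*

*(b) Under (C2), for all $m\ge m_0$ and all $N\ge1$,*
$$
\frac1NE|S-G|^2+\frac1N\|\mathcal I-\mathcal I^G\|\le C\kappa(\ell_m(\theta)).
$$

**Remark 3.** The bound in (a) has order $m^{-1}$, $m^{-1}\log^2m$ or $m^{-1-2(r+d)}$ according as $r+d$ is positive, zero or negative. It tends to zero uniformly on $\mathcal K$. If $r+d>0$ and $E\tau(\varepsilon_0)^2<\infty$, non-Gaussianity changes the information per observation by $O(1/m)$, at every sample size.

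## 4. The likelihood ratio and the spectral maximum likelihood estimator

Let $m=m_N$. Write $P_\theta$ for the exact law of $X$, and $q_\theta$ for the centered Gaussian density with the same covariance matrix. Fix an admissible $\theta_0$, and put
$$
\Gamma=\Gamma(\theta_0),\qquad \Delta_N=N^{-1/2}\partial_\theta\log q_\theta(X)\big|_{\theta_0}.
$$

**Theorem 3.** *Let $N\to\infty$ and $m\to\infty$. Assume either*

*(i) condition (C2); or*

*(ii) condition (C1) and $\ell_m(\theta_0)\log N\to0$.*

*Let $\theta_N=\theta_0+h_N/\sqrt N$ with $h_N\to h$. Then, under $P_{\theta_0}$,*
$$
\log\frac{dP_{\theta_N}}{dP_{\theta_0}}
=\log\frac{q_{\theta_N}}{q_{\theta_0}}+o_P(1)
=h'\Delta_N-\tfrac12h'\Gamma h+o_P(1),
$$
*and $\Delta_N$ converges in distribution to $N(0,\Gamma)$.*

**Remark 4.** In case (i), $m$ may grow arbitrarily slowly. In case (ii), $m/\log N\to\infty$ suffices when $r+d_0>0$.

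Let $I_N(\omega)=N^{-1}|\sum_{n=1}^NX_ne^{in\omega}|^2$. Given a working family $\tilde f_\theta$, let $\hat\theta$ minimize the integrated Whittle criterion
$$
Q_N(\theta)=\langle\log\tilde f_\theta+I_N/\tilde f_\theta\rangle
$$
over a compact set $\mathcal K$ of admissible parameters. Put $\beta_m=m^{-2}\sum_{k=1}^mk^{-2(r+d_0)}$.

**Theorem 4.** *Let $N\to\infty$ and $m\to\infty$. Assume that:*

- *$\theta_0$ is interior to $\mathcal K$ and $\Gamma$ is non-singular;*
- *$f_{\infty,\theta}\ne f_{\infty,\theta_0}$ for $\theta\in\mathcal K\setminus\{\theta_0\}$;*
- *$\delta_\nu(\theta_0)-\delta_\nu(\theta)<1/2$ for all $\nu\in\mathcal N$ and $\theta\in\mathcal K$.*

*Take either $\tilde f_\theta=f_{m,\theta}$, or $\tilde f_\theta=f_{\infty,\theta}$ with the additional condition $\sqrt N\beta_m\to0$. Then*
$$
\sqrt N(\hat\theta-\theta_0)=\Gamma^{-1}\Delta_N+o_P(1).
$$
*Hence, under (i) or (ii) of Theorem 3, $\hat\theta$ is regular and asymptotically efficient in the exact model $\{P_\theta\}$ with $\mu$ known.*

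**Remark 5.** Efficiency is meant in the sense of the Hájek–Le Cam convolution theorem [16]. The third assumption is automatic if all the $\delta_\nu$ are non-negative on $\mathcal K$. Neither estimator uses $\mu$. The one based on the limiting model does not use $\phi$ or $\vartheta$ either, so it attains the bound without knowledge of the fine-scale short-memory filter.

## 5. Sharpness of the conditions

Take $r=d=D_j=0$, $g=1$, $\sigma=1$, and one seasonal autoregressive parameter $\Phi$ with $0<|\Phi|<1$. Then
$$
X_n=\Phi X_{n-z}+\bar\varepsilon_n,\qquad
\bar\varepsilon_n=m^{-1/2}\sum_{t=m(n-1)+1}^{mn}\varepsilon_t. \tag{3}
$$
Each column of $A$ is repeated $m$ times, so $\ell_m\le1/m$.

**Theorem 5.** *Consider model (3) with $N>z$.*

*(a) Under (C2), for $m\ge4$,*
$$
E(S-G)^2\ge\frac{(N-z)\gamma_3^2}{(1-\Phi^2)(2m+\gamma_4)}.
$$

*(b) If $\gamma_3\ne0$, $m\to\infty$ and $N/m\to\infty$, the total variation distance between $P_\Phi$ and the corresponding Gaussian law tends to one.*

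*(c) Suppose that $\mu$ has an atom of mass $\pi_0$, and that $m\le c_1\log N$ with $c_1<1/\log(1/\pi_0)$. For any sequence $\Phi_N\ne\Phi$ with $0<|\Phi_N|<1$, the total variation distance between $P_\Phi$ and $P_{\Phi_N}$ tends to one. If $\mu$ is purely atomic, this distance equals one for all $m$ and $N$.*

Part (a) shows that the rate $\kappa(\ell)=C\ell$ is attained. Part (b) shows that Theorem 3 cannot be deduced from a Gaussian approximation in total variation. Part (c) shows that, for a law satisfying (C1) and having an atom, the threshold in model (3) has order exactly $\log N$.

## 6. Concluding remarks

For the innovation laws studied here, the Gaussian limiting model describes all the local information in the aggregates. To first order, modeling the innovation distribution cannot improve on a spectral analysis, even when the non-normality of the aggregates is detectable.

We have assumed independent innovations, and known periods and integer differencing orders. Theorem 4 concerns the integrated Whittle criterion, whereas [6] uses a sum over Fourier frequencies. Natural further questions concern dependent innovations, densities whose support has gaps, and the limit experiment for fixed $m$.

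## Appendix: Proofs

### A.1. Proof of Theorem 1

**Lemma 1.** *Assume (C1). For every $\eta>0$ there are centered functions $\xi,\zeta\in L^2(\mu)$ with $E\zeta^2\le\eta$ and*
$$
E\{\varphi'(\varepsilon_0)-\varepsilon_0\varphi(\varepsilon_0)\}=E\{(\xi\varphi'+\zeta\varphi)(\varepsilon_0)\},\qquad\varphi\in C_b^1. \tag{4}
$$
*If (C2) holds and $E\tau^2<\infty$, one can take $\xi=1-\tau$ and $\zeta=0$.*

*Proof.* Let compact intervals $\mathcal X_n$ increase to $\mathcal X$. Put $h_n(x)=(x-c_n)1_{\mathcal X_n}(x)/v_n$, with constants chosen so that $Eh_n=0$ and $E\varepsilon_0h_n=1$. Then $c_n\to0$, $v_n\to1$, and $h_n(x)\to x$ in $L^2(\mu)$.

The function $H_n(x)=\int_{(x,\infty)}h_n\,d\mu$ is bounded and vanishes off $\mathcal X_n$. By Fubini's theorem, $E(h_n\varphi)=\int H_n\varphi'\,dx$ and $\int H_n\,dx=1$.

Set $\tau_n=H_n/p$ on $\mathcal X_n$, except on a Lebesgue null set carrying the singular part of $\mu$, and set $\tau_n=0$ elsewhere. Then $\tau_n$ is bounded, $E\tau_n=1$ and $E(\tau_n\varphi')=E(h_n\varphi)$. Take $\xi=1-\tau_n$ and $\zeta=h_n-x$ with $n$ large. The last assertion follows from the same calculation with $x$ in place of $h_n$. ∎

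The next lemma allows unequal distributions, which we need for Theorem 3(ii). Put $u_i=\Sigma^{-1/2}a_i$, so that $\sum_iu_iu_i'=\mathrm{Id}$ and $|u_i|^2\le\ell$. For every symmetric matrix $H$,
$$
\sum_i(u_i'Hu_i)^2\le\ell\sum_i|Hu_i|^2=\ell\|H\|_2^2. \tag{5}
$$

**Lemma 2.** *Let the $\varepsilon_i$ be independent, with mean zero, variance one and fourth moments at most $\mu_4$. Suppose that:*

- *each $\varepsilon_i$ satisfies (4) with centered functions $\xi_i,\zeta_i$, where $E\xi_i^2\le C_\eta$ and $E\zeta_i^2\le\eta$;*
- *for $k$ in a set $\mathcal G$, the variable $\varepsilon_k$ has Fisher information at most $J$;*
- *$\sum_{k\in\mathcal G}u_ku_k'\ge c_0\mathrm{Id}$ and $\ell\le c_0/4$.*

*Then there is a random variable $R$ such that*
$$
E\{\nabla F(X)'\dot X\}=E\{F(X)(G(X)+R)\},\qquad F\in C_b^1, \tag{6}
$$
*and $ER^2\le C\{\eta+(1+C_\eta)\ell\}\mathcal V$. The constant $C$ depends only on $\mu_4$, $J$ and $c_0$.*

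*Proof.* Let $\Pi=A'\Sigma^{-1}A$ be the orthogonal projection onto the row space of $A$. Define
$$
v=A'\Sigma^{-1}\dot x,\qquad M=A'\Sigma^{-1}\dot A-(\mathrm{Id}-\Pi)\dot A'\Sigma^{-1}A.
$$
Direct multiplication gives
$$
Av=\dot x,\qquad AM=\dot A,\qquad M+M'=A'\Sigma^{-1}\dot\Sigma\Sigma^{-1}A.
$$
Consequently
$$
\dot X=A(v+M\varepsilon),\qquad G(X)=v'\varepsilon+\varepsilon'M\varepsilon-\operatorname{tr}M. \tag{7}
$$
The two terms of $M$ have orthogonal ranges, so $|v|^2+\|M\|_2^2\le2\mathcal V$. Also $M_{ii}=u_i'Hu_i/2$ with $H=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$, and $\|H\|_2^2\le4\mathcal V$. By (5),
$$
\sum_iM_{ii}^2\le\ell\mathcal V. \tag{8}
$$

Write $F=F(X)$, and let $\partial_iF=a_i'\nabla F(X)$ be its derivative in $\varepsilon_i$. The variable $y_i=v_i+\sum_{j\ne i}M_{ij}\varepsilon_j$ is independent of $\varepsilon_i$. By (7), and then by (4) applied to each $\varepsilon_i$,
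$$
\begin{aligned}
E(\nabla F'\dot X)-E(FG)
&=\sum_iE\{y_i(\partial_iF-\varepsilon_iF)\}+\sum_iM_{ii}E\{\varepsilon_i\partial_iF-(\varepsilon_i^2-1)F\}\\
&=\sum_iE\{(y_i\xi_i+M_{ii}\varepsilon_i)\partial_iF\}+E\Big[F\sum_i\{y_i\zeta_i-M_{ii}(\varepsilon_i^2-1)\}\Big].
\end{aligned} \tag{9}
$$

We now remove the remaining derivatives. For indices $i,j$, possibly equal, put
$$
O_{ij}=\sum_{k\in\mathcal G\setminus\{i,j\}}u_ku_k'\ge\frac{c_0}2\,\mathrm{Id}.
$$
Let $w_k^{ij}=u_k'O_{ij}^{-1}u_i$ for $k\in\mathcal G\setminus\{i,j\}$, and $w_k^{ij}=0$ otherwise. Then
$$
\sum_kw_k^{ij}a_k=a_i,\qquad\sum_k(w_k^{ij})^2=u_i'O_{ij}^{-1}u_i\le2\ell/c_0. \tag{10}
$$
In particular, $\partial_iF=\sum_kw_k^{ij}\partial_kF$.

For $k\in\mathcal G$, let $\psi_k=-(p_k'/p_k)(\varepsilon_k)$, where $p_k$ is the density of $\varepsilon_k$. This variable is centered. If $Z$ is a square-integrable function of $(\varepsilon_i,\varepsilon_j)$, integration by parts in each $\varepsilon_k$ gives
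$$
E(Z\,\partial_iF)=E\Big(FZ\sum_kw_k^{ij}\psi_k\Big).
$$
Substituting in (9) yields (6), with
$$
\begin{aligned}
R={}&\sum_{i\ne j}\sum_kM_{ij}w_k^{ij}\,\xi_i\varepsilon_j\psi_k
+\sum_{i,k}w_k^{ii}(v_i\xi_i+M_{ii}\varepsilon_i)\psi_k\\
&+\sum_{i\ne j}M_{ij}\zeta_i\varepsilon_j+\sum_iv_i\zeta_i-\sum_iM_{ii}(\varepsilon_i^2-1).
\end{aligned}
$$

In each of these five sums, every term is a product of centered functions of at most three distinct innovations. Terms with different index sets are orthogonal. The second moment of each sum is therefore at most $3!$ times the sum of the second moments of its terms.

By (10), the first two sums contribute at most $C(1+C_\eta)\ell\mathcal V$. The next two contribute at most $C\eta\mathcal V$. By (8), the last contributes at most $C\ell\mathcal V$.

These bounds also justify the infinite sums. One first restricts $v$ and $M$ to finitely many indices in the right-hand sides of (7), and then passes to the limit in $L^2$. ∎

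*Proof of Theorem 1.* Apply Lemmas 1 and 2 with $\mathcal G=\mathbb Z$ and $c_0=1$. The left side of (6) is the derivative of $EF(X_s)$, so $S=G+E(R\mid X)$ is the score. This proves (a), with
$$
\kappa(\ell)=C\inf_{\eta>0}\{\eta+(1+C_\eta)\ell\}.
$$
This function is non-decreasing and tends to zero with $\ell$. If $E\tau^2<\infty$, we may take $\eta=0$.

A smooth cutoff extends the identity $E(\nabla F'\dot X)=E(FS)$ to every polynomial $F$ of degree at most three with $EF^2<\infty$. Indeed, the gradients of the truncated functions are bounded by $C(1+|X|^2)$, and $(1+|X|^2)|\dot X|$ is integrable.

Take $F=G$. The quantity $E(\nabla G'\dot X)$ involves only first and second moments, so it equals its Gaussian value $\mathcal I^G$. Thus $E(SG)=\mathcal I^G$. If $\dot x=0$ or $\dot A=0$, then (7) gives $EG^2=\mathcal I^G+\gamma_4\sum_iM_{ii}^2$. Hence
$$
\mathcal I-\mathcal I^G=E(S-G)^2-\gamma_4\sum_iM_{ii}^2.
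$$
Part (b) follows from (8), after increasing $C$. ∎

### A.2. Spectral estimates and proof of Theorem 2

Let $T(u)$ be the $N\times N$ matrix with entries $\langle ue^{i(j-k)\omega}\rangle$. Let $\varrho(\omega)$ be the distance from $\omega$ to $\mathcal N$ on the circle. For $a=(a_\nu)_{\nu\in\mathcal N}$, put
$$
w_a(\omega)=\prod_\nu|e^{i\omega}-e^{i\nu}|^{-a_\nu},
$$
where a scalar exponent stands for a constant vector.

We write $u\in\mathcal S(a)$ if $u$ is locally Lipschitz off $\mathcal N$ and $|u|+\varrho|u'|\le Cw_a$. For a family of functions, $C$ must be uniform. Products satisfy $\mathcal S(a)\mathcal S(b)\subset\mathcal S(a+b)$. Moreover $w_a\in\mathcal S(a)$, and $\log|e^{i\omega}-e^{i\nu}|\in\mathcal S(\eta)$ for every $\eta>0$.

Constants in this subsection are uniform in $N$, in $m$, and in $\theta$ in a compact admissible set.

**Lemma 3.** *(a) For $2\le m\le\infty$, we have $f_{m,\theta}=w_{2\delta(\theta)}\chi_{m,\theta}$, where $\chi_{m,\theta}$ is bounded away from zero. The function $\chi_{m,\theta}$ and its $\theta$-derivatives up to order three are bounded and Lipschitz in $\omega$. They converge uniformly to those of $\chi_{\infty,\theta}$ as $m\to\infty$. Also $|\chi_{m,\theta_0}-\chi_{\infty,\theta_0}|\le C\beta_m$.*

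*(b) The matrix $A$ is continuously differentiable in $\theta$. For each $\eta>0$, its derivative in direction $h$ satisfies $\dot A\dot A'\le C|h|^2T(f_{m,\theta}w_\eta)$.*

*Proof.* By (2), $\chi_{m,\theta}=\sigma^2|\Psi|^2\sum_k\rho_k^{2\alpha}|g(\lambda_k)|^2$. For $|\omega|\le\pi$ we have $|\lambda_k|\le3\pi/2$. Hence $2/\pi\le\rho_0\le1$, $|\rho_0'|\le C$, and
$$
\rho_k+|\rho_k'|\le C/|k|\qquad(k\ne0). \tag{11}
$$
Differentiation in $d$ introduces powers of $\log\rho_k$. Since $2\alpha>1$, each resulting term and its $\omega$-derivative are $O(|k|^{-1-\eta_0})$ for some $\eta_0>0$. This gives the bounds and the uniform convergence in (a).

Next, $|g(\lambda)|^2=1+O(\lambda^2)$ and $\lambda/\{2\sin(\lambda/2)\}=1+O(\lambda^2)$. So the $k$th terms for $m$ and for $\infty$ differ by $O\{m^{-2}(1+|k|)^{2-2\alpha}\}$. The omitted tail is $O(m^{1-2\alpha})$. At $\theta_0$, the total is $O(\beta_m)$.

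For (b), formula (1) gives
$$
|\partial_\theta\Lambda(\lambda_k)|\le C|\Lambda(\lambda_k)|\{w_{\eta/2}(\omega)+\log(2+|k|)\}.
$$
By dominated convergence, $\theta\mapsto\Lambda$ is continuously differentiable in $L^2$. Finally, $\dot A\dot A'=T(m^{-1}\sum_k|\dot\Lambda(\lambda_k)|^2)$, and (11) gives the bound. ∎

**Lemma 4.** *Let $u\in\mathcal S(a)$, $v\in\mathcal S(b)$ and $0<\gamma<1$. Suppose that $a_\nu<1$, $b_\nu<1$ and $a_\nu+b_\nu<\gamma$ for all $\nu$. Then*
$$
|\operatorname{tr}\{T(u)T(v)\}-N\langle uv\rangle|\le CN^\gamma,
$$
*uniformly over compact sets of such exponents.*

*Proof.* Let $K_N(x)=|\sum_{n=1}^Ne^{inx}|^2$. By symmetrization,
$$
N\langle uv\rangle-\operatorname{tr}\{T(u)T(v)\}
=\frac1{8\pi^2}\iint K_N(x-y)\{u(x)-u(y)\}\{v(x)-v(y)\}\,dx\,dy.
$$
With distances taken on the circle, $K_N(x)\le CN^\gamma|x|^{\gamma-2}$. It suffices to bound the integral of
$$
|x-y|^{\gamma-2}|u(x)-u(y)||v(x)-v(y)|.
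$$

Where $|x-y|\le\frac12\max\{\varrho(x),\varrho(y)\}$, this integrand is at most $C|x-y|^\gamma\varrho(x)^{-2}w_{a+b}(x)$. Its integral over this region is at most $C\int\varrho^{\gamma-1}w_{a+b}<\infty$.

On the remaining region, expand the product. The terms $u(x)v(x)$ and $u(y)v(y)$ give the same bound. The two cross terms are integrable where $|x-y|$ is bounded below, because $u$ and $v$ are integrable. Otherwise $x$ and $y$ lie near a common $\nu$. Measuring both from $\nu$, the contribution is at most
$$
C\iint_{[-1,1]^2}\max(|x|,|y|)^{\gamma-2}|x|^{-a_\nu}|y|^{-b_\nu}\,dx\,dy<\infty.\qquad∎
$$

For $f=f_{m,\theta}$, $\Sigma=T(f)$ and a real even function $\varphi$, put
$$
\mathcal T(\varphi)=\Sigma^{-1/2}T(f\varphi)\Sigma^{-1/2},\qquad
\mathcal W(\varphi)=\Sigma^{1/2}T(\varphi/f)\Sigma^{1/2}.
$$

**Lemma 5.** *Let $\eta>0$ satisfy $4\eta<1/8$ and $2|\delta_\nu|+4\eta<1$ on the parameter set.*

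*(a) If $|\varphi|\le w_\eta$, then*
$$
\|\mathcal T(\varphi)\|_2\le CN^{1/2},\qquad\|\mathcal T(\varphi)\|\le CN^{1/4},\qquad\|\mathcal W(\varphi)-\mathcal T(\varphi)\|_2\le CN^{3/8}.
$$

*(b) If $\varphi\in\mathcal S(\eta)$, then*
$$
\operatorname{tr}\mathcal W(\varphi)=N\langle\varphi\rangle+O(N^{1/8}),\qquad
\|\mathcal T(\varphi)\|_2^2=N\langle\varphi^2\rangle+O(N^{7/8}).
$$

*Proof.* Identify $x\in\mathbb C^N$ with the trigonometric polynomial $\sum_nx_ne^{-in\omega}$. Define maps from $\mathbb C^N$ to $L^2(d\omega/2\pi)$ by
$$
Vx=f^{1/2}\cdot(\Sigma^{-1/2}x),\qquad Yx=f^{-1/2}\cdot(\Sigma^{1/2}x).
$$
Then $\mathcal T(\varphi)=V^*\varphi V$, $\mathcal W(\varphi)=Y^*\varphi Y$ and $V^*V=V^*Y=\mathrm{Id}$.

Thus $Z=Y-V$ satisfies $Z^*Z=\mathcal W(1)-\mathrm{Id}$. In particular $\Sigma^{-1}\le T(1/f)$. Lemma 4 gives $\|Z\|_2^2\le CN^{1/8}$, and hence $\|Y\|\le CN^{1/16}$.

Let $w=w_\eta$. Again by Lemma 4,
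$$
\|w^2V\|_2^2\le\operatorname{tr}\{T(1/f)T(fw^4)\}\le CN,\qquad
\|w^2Y\|_2^2=\operatorname{tr}\{T(f)T(w^4/f)\}\le CN.
$$
Since $w\le Cw^2$ and $w\le N^{1/4}+N^{-1/4}w^2$, we obtain
$$
\|wV\|_2\le CN^{1/2},\qquad\|wV\|\le CN^{1/4},\qquad\|wY\|\le CN^{5/16}.
$$
These bounds and the identity $\mathcal W(\varphi)-\mathcal T(\varphi)=Z^*\varphi Y+(\varphi V)^*Z$ prove (a).

For (b), apply Lemma 4 to
$$
\operatorname{tr}\mathcal W(\varphi)=\operatorname{tr}\{T(f)T(\varphi/f)\},\qquad
\operatorname{tr}\{\mathcal T(\varphi)\mathcal W(\varphi)\}=\operatorname{tr}\{T(f\varphi)T(\varphi/f)\},
$$
and use (a) to replace $\mathcal W$ by $\mathcal T$ in the second trace. ∎

*Proof of Theorem 2.* Column $t$ of $A$ is a segment of the sequence $\{\hat\Lambda(mn-t)\}_n$, whose Fourier transform is
$$
\Lambda_t(\omega)=m^{-1}\sum_k\Lambda(\lambda_k)e^{-it\lambda_k}.
$$
By Parseval's identity and the Cauchy–Schwarz inequality,
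$$
a_t'\Sigma^{-1}a_t=\sup_{y\ne0}\frac{(y'a_t)^2}{y'\Sigma y}
\le\Big\langle\frac{|\Lambda_t|^2}{f_{m,\theta}}\Big\rangle
\le\frac1m\sup_\omega\frac{(\sum_k\rho_k^\alpha|g(\lambda_k)|)^2}{\sum_k\rho_k^{2\alpha}|g(\lambda_k)|^2}.
$$
Now (11) and the lower bound on $\rho_0$ give (a).

In direction $h$, Lemmas 3(b) and 5(a) give
$$
\mathcal V\le C|h|^2\operatorname{tr}\mathcal T(w_\eta)\le C|h|^2N. \tag{12}
$$
Choose $m_0$ so that $\ell_m\le1/4$ on $\mathcal K$ for $m\ge m_0$. Part (b) then follows from Theorem 1. ∎

### A.3. Proof of Theorem 3

Let $W=\Sigma^{-1/2}X=\sum_iu_i\varepsilon_i$ at the true parameter.

**Lemma 6.** *For symmetric $H$, $\operatorname{Var}(W'HW)=\{2+O(\ell)\}\|H\|_2^2$. If $\ell\to0$, $\|H\|\to0$ and $\|H\|_2^2\to v$, then $W'HW-\operatorname{tr}H$ converges in distribution to $N(0,2v)$.*

*Proof.* As a quadratic form in $\varepsilon$, $W'HW$ has matrix $(u_i'Hu_j)$, which has the same two norms as $H$. By (5), its diagonal has squared Frobenius norm at most $\ell\|H\|_2^2$. This gives the variance formula and allows us to discard the diagonal.

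For i.i.d. standardized variables with finite fourth moment, a standardized quadratic form with zero diagonal is asymptotically normal when the ratio of its operator norm to its Frobenius norm tends to zero (de Jong [9]). Infinite matrices are handled by truncation. The case $v=0$ follows from the variance formula. ∎

The next lemma converts a score bound into a bound on likelihood ratios, without assuming contiguity. It uses the dual description of Hellinger distance; compare Liero, Mielke and Savaré [18].

**Lemma 7.** *Let $X_s$, $0\le s\le1$, be continuously differentiable in mean square, with laws $P_s$. Let $q_s$ be non-degenerate Gaussian densities with continuously differentiable parameters. Put $L_s=\log(q_s/q_0)$ and $G_s=\partial_sL_s$. Suppose that, for all $s$ and all $F\in C_b^1$,*
$$
\big|E\{\nabla F(X_s)'\dot X_s\}-E\{(FG_s)(X_s)\}\big|^2\le\kappa_0\,EF(X_s)^2. \tag{13}
$$
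*For $t>0$, let $O=\{x:\max_s|L_s(x)|<t\}$. Then*
$$
\int_O\Big\{\Big(e^{-L_1}\frac{dP_1}{dP_0}\Big)^{1/2}-1\Big\}^2dP_0\le e^t\kappa_0/4.
$$

*Proof.* The set $O$ is open. Let $F>-1$ be smooth with compact support in $O$. Put $F_s=F/(1+sF)$, so that $\partial_sF_s=-F_s^2$, and let $y_s^2=E\{(F_s^2e^{-L_s})(X_s)\}$ with $y_s\ge0$. Applying (13) to $F_se^{-L_s}$, the terms containing $G_s$ cancel and we obtain
$$
\frac d{ds}E\{(F_se^{-L_s})(X_s)\}\le-y_s^2+(e^t\kappa_0)^{1/2}y_s\le e^t\kappa_0/4.
$$
Let $p_0,p_1$ be densities with respect to $P_0+P_1$. Integration over $s$ gives
$$
\int_O\Big(\frac F{1+F}e^{-L_1}p_1-Fp_0\Big)\,d(P_0+P_1)\le e^t\kappa_0/4.
$$
By approximation, this holds for every measurable $F$ on $O$ with $1+F$ bounded away from zero and infinity.

Take $1+F$ to be $(e^{-L_1}p_1/p_0)^{1/2}$ truncated to $[1/n,n]$. The integrand is then non-negative and converges to $\{(e^{-L_1}p_1)^{1/2}-p_0^{1/2}\}^2$. Fatou's lemma completes the proof. ∎

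*Proof of Theorem 3.* A subscript $s\in[0,1]$ now refers to the parameter $\theta_0+sh_N/\sqrt N$. The map $\mathcal T$ is evaluated at $s=0$.

*Step 1: the Gaussian ratio under the true law.* Put
$$
\Omega_s=\Sigma_0^{-1/2}\Sigma_s\Sigma_0^{-1/2},\qquad
H=\dot\Omega_0=N^{-1/2}\mathcal T(h_N'\partial_\theta\log f_0).
$$
For large $N$, Lemma 3 gives $f_s\le Cf_0w_{\eta/2}$ and $|\partial_s^2f_s|\le CN^{-1}f_0w_\eta$. By Lemmas 3 and 5,
$$
\sup_s\|\dot\Omega_s-H\|_2\to0,\qquad\|H\|\to0,\qquad\|H\|_2^2\to2h'\Gamma h.
$$
Let $H_s=\Omega_s^{-1}\dot\Omega_s\Omega_s^{-1}$. Then $\|H_s-H\|_2\to0$ and $\|\Omega_s-\mathrm{Id}-sH\|_2\to0$, uniformly in $s$. The Gaussian score is
$$
G_s=\tfrac12(W'H_sW-\operatorname{tr}H_s)-\tfrac12\operatorname{tr}\{H_s(\Omega_s-\mathrm{Id})\},
$$
and $G_0=h_N'\Delta_N$.

Lemma 6 and the Cramér–Wold device show that $\Delta_N$ converges in distribution to $N(0,\Gamma)$. Lemma 6 also gives $\sup_sE_0|G_s-h'\Delta_N+s\,h'\Gamma h|\to0$. Integrating in $s$,
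$$
\sup_s\big|L_s-s\,h'\Delta_N+\tfrac12s^2h'\Gamma h\big|=o_P(1). \tag{14}
$$
In particular, $\sup_s|L_s|=O_P(1)$. This step uses neither (C1) nor (C2).

*Step 2: case (i).* Along the path, $\sup_s\ell_s\to0$ by Theorem 2(a), and $\sup_s\mathcal V_s\le C$ by (12). By Theorem 1, (13) holds with $\kappa_0\to0$. Apply Lemma 7, letting first $N\to\infty$ and then $t\to\infty$. This gives $\log(dP_1/dP_0)-L_1=o_P(1)$, and (14) finishes this case.

*Step 3: case (ii).* We split off a smooth component of $\mu$. This is a standard device; see, for example, Bally and Caramellino [3].

Let $(x_-,x_+)$ be the interior of $\mathcal X$. It contains zero, and $-x_-x_+>1$. For finite endpoints, this follows from $E(\varepsilon_0-x_-)(x_+-\varepsilon_0)>0$. Choose $[y_-,y_+]\subset(x_-,x_+)$ with $-y_-y_+>1$.

Centered beta laws on $[y_-,y_+]$ attain every variance in $(0,-y_-y_+)$. Convolve one whose variance is slightly below one with a narrow symmetric bump density of finite Fisher information. We obtain a law $\mu_1$ with mean zero and variance one. It satisfies (C2), and its density $p^{(1)}$ is bounded with compact support in $(x_-,x_+)$.

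Choose $\pi_1>0$ with $\pi_1p^{(1)}\le p/2$. Then $\mu=\pi_1\mu_1+(1-\pi_1)\mu_0$, where $\mu_0$ has mean zero, variance one and finite fourth moment, and satisfies (C1).

Generate $\varepsilon$ by first placing each index in a random set $\mathcal G$, independently with probability $\pi_1$. Then draw $\varepsilon_i$ from $\mu_1$ if $i\in\mathcal G$, and from $\mu_0$ otherwise. With $u_i$ evaluated at $s=0$, define the event
$$
\mathcal E=\Big\{\sum_{i\in\mathcal G}u_iu_i'\ge\frac{\pi_1}4\,\mathrm{Id}\Big\}.
$$

We use the matrix Chernoff inequality (Tropp [22]). Consider a finite sum of independent non-negative definite $N\times N$ matrices, each of norm at most $\ell$, whose expectation has least eigenvalue $\lambda$. The least eigenvalue of the sum is at most $\lambda/2$ with probability at most $Ne^{-\lambda/(8\ell)}$. Applying this on a finite index set with $\sum u_iu_i'\ge\mathrm{Id}/2$ gives
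$$
P(\mathcal E^c)\le N\exp\{-\pi_1/(16\ell_m(\theta_0))\}\to0.
$$

By Lemmas 3(b) and 5(a),
$$
\sup_s\|\Sigma_0^{-1/2}\dot A_s\|^2\le CN^{-1}\|\mathcal T(w_\eta)\|\to0.
$$
Thus $\sup_s\|\Sigma_0^{-1/2}(A_s-A_0)\|\to0$. For large $N$ it follows that, on $\mathcal E$,
$$
\sum_{i\in\mathcal G}a_{i,s}a_{i,s}'\ge\frac{\pi_1}8\,\Sigma_s\qquad\text{for all }s.
$$

Apply Lemma 1 to $\mu_0$ and $\mu_1$. Conditionally on any $\mathcal G$ for which $\mathcal E$ occurs, Lemma 2 then applies with $c_0=\pi_1/8$. It gives (13) with a constant $\kappa_0\to0$ that does not depend on $\mathcal G$. Averaging over $\mathcal G$ and using Jensen's inequality, (13) holds for the laws $\tilde P_s$ of $X_s$ given $\mathcal E$.

The total variation distance between $\tilde P_s$ and $P_s$ is at most $P(\mathcal E^c)$. Hence (14) holds under $\tilde P_0$, and Lemma 7 gives $d\tilde P_1/d\tilde P_0=\exp\{L_1+o_P(1)\}$.

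Finally, take densities with respect to a common dominating measure. For $s=0,1$ we have $E_0(|\tilde p_s-p_s|/p_0)\le2P(\mathcal E^c)\to0$. Therefore $p_1/p_0-\tilde p_1/\tilde p_0=o_P(1)$. Since $L_1=O_P(1)$, the result follows. ∎

### A.4. Proof of Theorem 4

Let $f=f_{m,\theta_0}$ and $b_\nu=-2\min_{\mathcal K}\delta_\nu+\eta$. Choose $\eta$ small enough for Lemma 5, and such that
$$
b_\nu+\eta<1,\qquad 2\delta_\nu(\theta_0)+b_\nu+\eta<1.
$$
By Lemma 3, the function $1/\tilde f_\theta$ and its $\theta$-derivatives up to order three belong to $\mathcal S(b)$, uniformly on a neighborhood of $\mathcal K$.

We first show that, for any uniform family of real even functions $v=v_N\in\mathcal S(b)$,
$$
\langle I_Nv\rangle-\langle fv\rangle=o_P(1). \tag{15}
$$
Since $E\langle I_Nv\rangle=N^{-1}\operatorname{tr}\{T(f)T(v)\}$, Lemma 4 shows that the mean of the left side tends to zero. To control the fluctuation, split $v$ at $\varrho=t$.

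We have $|v|1_{\{\varrho\le t\}}\le Ct^\eta w_{b+\eta}$. By Lemma 4, this part contributes at most $Ct^\eta$ in $L^1$. The other part equals $\varphi/f$ with $\varphi$ bounded for fixed $t$. It contributes $N^{-1}W'\mathcal W(\varphi)W$, whose variance is $O(1/N)$ by Lemmas 5(a) and 6. Letting $N\to\infty$ and then $t\to0$ proves (15).

By (15) and dominated convergence, $Q_N$ and its first two derivatives converge pointwise in probability to those of
$$
Q(\theta)=\langle\log f_{\infty,\theta}+f_{\infty,\theta_0}/f_{\infty,\theta}\rangle.
$$
The derivatives of $Q_N$ up to order three are bounded by $C(1+\langle I_Nw_b\rangle)=O_P(1)$, so the convergence is uniform on $\mathcal K$. The function $Q$ has its unique minimum at $\theta_0$, with Hessian $2\Gamma$. Hence $\hat\theta$ is consistent.

It remains to expand the gradient at $\theta_0$. For a coordinate $j$, put $\varphi=(f/\tilde f)\,\partial_j\log\tilde f\in\mathcal S(\eta)$. Then
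$$
-\partial_jQ_N(\theta_0)=N^{-1}W'\mathcal W(\varphi)W-\langle\partial_j\log\tilde f\rangle.
$$
By Lemma 5(b), its expectation is
$$
\langle(f/\tilde f-1)\,\partial_j\log\tilde f\rangle+O(N^{-7/8}).
$$
The first term is zero if $\tilde f=f_m$, and is $O(\beta_m)$ if $\tilde f=f_\infty$. In both cases the expectation is $o(N^{-1/2})$.

Moreover $|\varphi-\partial_j\log f|\le o(1)w_\eta$, so Lemma 5(a) gives $\|\mathcal W(\varphi)-\mathcal T(\partial_j\log f)\|_2=o(N^{1/2})$. By Lemma 6,
$$
-\sqrt N\,\partial_\theta Q_N(\theta_0)=2\Delta_N+o_P(1).
$$
A Taylor expansion yields $\sqrt N(\hat\theta-\theta_0)=\Gamma^{-1}\Delta_N+o_P(1)$. Under the conditions of Theorem 3, Le Cam's third lemma shows that $\hat\theta$ is regular. Its limit law $N(0,\Gamma^{-1})$ attains the convolution bound [16]. ∎

### A.5. Proof of Theorem 5

For $n>z$, regard $e_n=X_n-\Phi X_{n-z}$ as a fixed function of the data. Under $P_\Phi$ it equals $\bar\varepsilon_n$.

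(a) Let $F=\sum_{n>z}(e_n^2-1)X_{n-z}$. Its expectation under a parameter $\Phi^*$ is a smooth multiple of $(\Phi^*-\Phi)^2$. By the extension of the score identity in A.1, $E(SF)=0$.

The Gaussian score is $\sum_{n>z}e_nX_{n-z}$ plus a function of $X_1,\dots,X_z$. Orthogonality of martingale differences gives
$$
E(GF)=\frac{(N-z)\gamma_3}{\sqrt m\,(1-\Phi^2)},\qquad EF^2=\frac{(N-z)(2+\gamma_4/m)}{1-\Phi^2}.
$$
The Cauchy–Schwarz inequality, applied to $E\{(S-G)F\}$, proves (a).

(b) Expanding the characteristic function gives
$$
E\sin\bar\varepsilon_n=-\frac{e^{-1/2}\gamma_3}{6\sqrt m}+o(m^{-1/2}).
$$
Under the Gaussian law this expectation is zero. Under either law, the average of $\sin e_n$ over $n>z$ has variance at most $1/(N-z)$. Chebyshev's inequality separates the two laws when $N/m\to\infty$.

(c) Under $P_{\Phi_N}$,
$$
e_n=\bar\varepsilon_n+(\Phi_N-\Phi)\sum_{k\ge1}\Phi_N^{k-1}\bar\varepsilon_{n-kz}.
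$$
A convergent series of independent variables has no atoms if the product of their largest atom masses is zero (Lévy [17]). Hence each $e_n$ has no atoms under $P_{\Phi_N}$.

Let $x_0$ be the atom of mass $\pi_0$. Under $P_\Phi$, the events $\{e_n=\sqrt m\,x_0\}$ are independent, and each has probability at least $\pi_0^m$. Since $N\pi_0^m\to\infty$, their union has probability tending to one. Under $P_{\Phi_N}$ it has probability zero.

If $\mu$ is purely atomic, then $e_{z+1}$ lies in a fixed countable set almost surely under $P_\Phi$, and with probability zero under $P_{\Phi_N}$. ∎
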